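# Exact long-run opportunistic replacement is PSPACE-complete: a fixed number of components with binary data, or unit part costs with unary data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic opportunistic replacement problem with costs that are constant in time. Its simplest policy stops the system only when the shortest-lived component is due. We prove that deciding whether this policy has optimal long-run cost is PSPACE-complete when the shortest life is 3. This holds for a fixed number of components with binary data. With the number of components unrestricted, it holds for unary data and unit part costs. When the shortest life is 2, a single inequality answers the same question. The hardness extends to finite horizons written in binary. The proof shows that the cheapest schedules can be made to execute a register program, which is written entirely into the lives and the costs.

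## Introduction

A machine whose parts have prescribed life limits must be stopped from time to time, and every stop is a chance to replace parts that still have some life left. The basic replacement problem is the simplest model of this trade-off. Component $i$ has a life $T_i$ and a replacement cost $c_i$, and each stop costs $d$.

Önnheim's thesis [Önn10] attacks the problem with cutting planes and with a dynamic program over the remaining lives. For constant costs it shows that refining the time grid by a common factor leaves the dynamic program unchanged, and that the optimal cost $f^*(T)$ is additive in the horizon $T$ up to a constant. It also expects long optimal schedules to be essentially periodic. One may therefore hope to find the long-run optimum without searching a state space of size $\prod_i T_i$, at least if the components are few or the lives are short. We show that neither restriction makes the problem easier than PSPACE.

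Let $\lambda=\lim_{T\to\infty} f^*(T)/T$, and let $T_0$ be the shortest life. The *base rule* stops the system at the multiples of $T_0$ and replaces each part at the last stop before it would fail. Denote its cost per time step by $\lambda_0$.

**Theorem 1.** *For instances with constant costs and shortest life 3, deciding whether $\lambda=\lambda_0$ is PSPACE-complete in each of the following cases.*

*(a) The number of components is at most an absolute constant $n_0$, and the data are written in binary.*

*(b) All $c_i$ equal 1, and $d$ and the lives are written in unary.*

*In both cases it is also PSPACE-complete to decide whether $f^*(T)$ is at most a given bound, if $T$ and the bound are written in binary.*

The two cases are the ends of a single trade-off between the number of components and the size of the data (Theorem 18). The number 3 cannot be lowered unless P = PSPACE (Proposition 5). All results concern exact optimization.

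Chapter 1 collects the standard tools. Chapter 2 presents the model and earlier work, and derives a normal form for schedules. Chapter 3, the main part of the paper, turns register programs into replacement problems. Chapter 4 supplies the programs and proves Theorem 1.

## Chapter 1. Basic theory

### 1.1 Coprime numbers

We use the Chinese remainder theorem in its general form: a system of congruences is solvable if and only if every two of them agree modulo the greatest common divisor of their moduli. We also use a weak form of Iwaniec's bound on the Jacobsthal function.

**Theorem 2** ([Iwa78])**.** *There is an absolute constant $C$ such that, if a positive integer has $\omega$ distinct prime factors, then any $C(\omega+1)^3$ consecutive integers include one that is coprime to it.*

Such an integer can be found in polynomial time by trying the candidates in order.

### 1.2 Counter machines

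A *counter machine* has a deterministic finite control and counters holding non-negative integers. It can increment a counter, decrement a positive counter, and branch on whether a counter is zero or positive.

We say that $(p_1,\dots,p_k)$ *encodes* a binary word $\xi$ with block length $b$ if $\xi=\xi_1\cdots\xi_k$ with all $|\xi_i|<b$, and the binary expansion of $p_i$ consists of a 1, then the word $0\cdots01\xi_i$ of length $b$, then $b$ arbitrary bits. For given $\xi_i$, the admissible $p_i$ form an interval of $2^b$ integers. The tuple determines both $b$ and $\xi$.

The following is the classical simulation of tapes by counters [Min61, FMR68].

**Proposition 3.** *Let $\mathcal L$ be decidable in deterministic linear space. There is an integer $\gamma\ge3$, and for each $k$ a counter machine $\mathcal M_k$ constructible in time polynomial in $k$, with the following property. Suppose its first $k$ counters initially encode $\xi$ with block length $b$, and the others are zero. Then all counters stay below $2^{\gamma b}$, the machine accepts if and only if $\xi\in\mathcal L$, and on acceptance all counters are zero.*

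*Proof.* A fixed one-tape Turing machine with a large enough alphabet can decode $\xi$ and decide $\mathcal L$ without leaving the tape cells that hold the $k$ binary expansions and their separators. Store each of these $k$ tape blocks as two stacks, and each stack as a number in a fixed base. Pushing and popping are multiplication and division by a constant, done with a scratch counter. The finite control records the state of the Turing machine and the block containing its head.

The stacks are loaded by repeatedly halving the inputs. Their height is $O(b)$, which gives the bound on the counters. All counters are emptied before accepting. □

## Chapter 2. The replacement model with constant costs

Let $\mathcal N$ be a set of $n$ components with positive integer lives $T_i$ and non-negative integer costs $c_i$ and $d$. The value $f^*(T)$ is the optimum of

$$\begin{aligned}
\text{minimize}\quad &\sum_{t=1}^T\Big(dz_t+\sum_{i\in\mathcal N}c_ix_{it}\Big),\\
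\text{subject to}\quad &\sum_{t=l+1}^{l+T_i}x_{it}\ge1, && 0\le l\le T-T_i,\ i\in\mathcal N,\\
&x_{it}\le z_t,\quad x_{it},z_t\in\{0,1\}, && 1\le t\le T,\ i\in\mathcal N.
\end{aligned}\tag{2.1}$$

The two-component case was treated by Epstein and Wilamowsky [EW85], and the integer program goes back to [DEW91]. Almgren et al. [AAP+12] proved NP-hardness when the costs may depend on time. We know of no published hardness result for constant costs. The long-run problem is a special case of replenishment with fixed turnover times on trees, which Bosman et al. [BEJ+17] conjectured to be hard. For the related joint replenishment problem with holding costs and fixed reorder intervals, strong NP-hardness is known [CY15].

PSPACE-completeness of periodic problems goes back to Orlin [Orl81]. The closest results are those of Ho and Ouaknine [HO15] on cyclic routing and of Fotakis et al. [FKM+26] on pinwheel scheduling. The latter reduction needs both an unbounded number of tasks and binary deadlines. Like ours, it uses deadlines slightly above a multiple of a common time unit, and stores information in phases that can drift. In both of those problems the tasks compete for one server, so the gadgets can rely on infeasibility. In (2.1) any components may be replaced together, and all structure must come from the costs. The idea of fixing the machine and placing the input in a few binary numbers is known from vector addition systems [DHR24].

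### 2.1 The long-run cost

A *periodic schedule* with period $P$ consists of non-empty sets $X_i=X_i+P\subseteq\mathbb Z$ in which consecutive elements are at most $T_i$ apart. Its set of *occasions* is $Z=\bigcup_iX_i$. Its cost $C$ per period counts $d$ for each occasion and $c_i$ for each element of $X_i$. The base rule has $X_i=T_0\lfloor T_i/T_0\rfloor\mathbb Z$, so

$$\lambda_0=\frac1{T_0}\Big(d+\sum_{i\in\mathcal N}\frac{c_i}{\lfloor T_i/T_0\rfloor}\Big).$$

Put $\Omega=\prod_iT_i$ and $\bar c=d+\sum_ic_i$. The next proposition is the long-run form of [Önn10, Proposition 31].

**Proposition 4.** *The limit $\lambda$ exists and equals the minimum of $C/P$ over periodic schedules. The minimum is attained with $P\le\Omega$, and*

$$\lambda(T+1)-\bar c\le f^*(T)\le\lambda T.\tag{2.2}$$

*The decision problems of Theorem 1 belong to PSPACE.*

*Proof.* Consider the digraph whose $\Omega$ nodes are the vectors of component ages, and whose arcs are the feasible decisions for one time step. Periodic schedules are its closed walks. Hence the least value of $C/P$ is attained on a simple cycle. Call this value $\lambda$ for the moment.

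An optimal solution of (2.1), followed by a replacement of everything at time $T+1$, can be repeated with period $T+1$. This gives the left inequality. Every window of $T$ consecutive times in a periodic schedule is feasible in (2.1), and averaging over the windows gives the right inequality. Thus $f^*(T)/T\to\lambda$.

A walk of length at most $\Omega$, or of length $T$, can be guessed one arc at a time in polynomial space while its cost is accumulated. Savitch's theorem [Sav70] gives the last claim. □

### 2.2 Shortest life two

If $T_0=1$, every time is an occasion and the base rule is optimal. The next case is also easy.

**Proposition 5.** *Let $T_0=2$ and $A_i=\lfloor T_i/2\rfloor$. Then $\lambda=\lambda_0$ if and only if $\sum_{i:\,T_i\text{ odd}}c_i/A_i\le d$.*

*Proof.* In a periodic schedule all gaps of $Z$ have length 1 or 2. If there are $j$ gaps of length 1 per period, then there are $(P+j)/2$ occasions. A gap of length $2A_i+1$ in $X_i$ contains a gap of length 1 of $Z$. Hence a component with odd life is replaced at least $(P-j)/(2A_i)$ times, and one with even life at least $P/(2A_i)$ times. Therefore

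$$C\ge\lambda_0P+\frac j2\Big(d-\sum_{i:\,T_i\text{ odd}}\frac{c_i}{A_i}\Big),$$

which proves sufficiency.

Conversely, let $M$ be twice a common multiple of the $A_i$. Add to the even times an occasion at every time congruent to 1 modulo $2(M+1)$. Between two such occasions, a component with odd life can use a first and a last gap of length $2A_i+1$, and otherwise gaps of length $2A_i$. Compared with the base rule, it saves $c_i/A_i$ per added occasion. □

### 2.3 Shortest life three

In this section and the next chapter, instances have the following form. Component 0, the *clock*, has life 3. Every other component has a *stride* $A_i\ge1$ and a *weight* $w_i\ge1$, both integers, and

$$T_i\in\{3A_i+1,\,3A_i+2\},\qquad c_i=A_iw_i,\qquad c_0=6\sum_{i\ne0}c_i.\tag{2.3}$$

Then $3\lambda_0=d+c_0+\sum_{i\ne0}w_i$ is an integer.

*Cell* $a$ consists of the times $3a-1$, $3a$ and $3a+1$. We call $3a+1$ the *tail point* $a$, and $3a-1$ the *head point* $a$. Occasions outside $3\mathbb Z$ are *extra points*. A *step* of a component is a pair of consecutive replacements.

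**Definition 6** (Tight schedule)**.** A periodic schedule is *tight* if $X_0=3\mathbb Z$ and every step of every component $i\neq0$ advances $A_i$ or $A_i+1$ cells. A step of the second kind is a *gain*, of weight $w_i$. Its *position* is the cell in which it starts. The *profit* of the schedule is the total weight of the gains in one period, minus $d$ times the number of extra points in one period.

A component with $g$ gains per period is replaced $(P/3-g)/A_i$ times. Hence the profit equals $\lambda_0P-C$. The reflection $t\mapsto-t$ preserves tightness and exchanges head points and tail points.

***Example.*** A component with life 7 has stride 2. Replacements at times $0,7,14,21$ lie in cells $0,2,5,7$. The middle step is a gain from tail point 2 to head point 5.

**Proposition 7** (Normal form)**.** *We have $\lambda<\lambda_0$ if and only if some tight schedule has positive profit.*

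*Proof.* Sufficiency is clear. For necessity, take a periodic schedule with $C<\lambda_0P$.

Call a gap of $X_0$ short if it has length 1 or 2. Replace all components at both ends of every short gap, cancel any replacements strictly inside it, and stretch it to length 3. The result is feasible, since all lives are at least 3. Each short gap raises $C$ by at most $2\sum_{i\ne0}c_i=c_0/3$, and raises $\lambda_0P$ by at least $\lambda_0\ge c_0/3$. So $C<\lambda_0P$ still holds, and after a shift $X_0=3\mathbb Z$.

Now fix $Z$. For $i\ne0$, let $g_i(t)$ be the last element of $Z$ not exceeding $t+T_i$. This map is monotone and commutes with translation by $P$. If $t_0<t_1<\cdots$ are consecutive elements of $X_i$, then $g_i^{\,j}(t_0)\ge t_j$ by induction. The orbit of $t_0$ is eventually periodic modulo $P$. Extend its periodic part in both directions and use it in place of $X_i$. This does not increase the cost per time step.

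Finally, if $t$ lies in cell $a$, then $3(a+A_i)\le t+T_i\le3(a+A_i+1)$. Since $3\mathbb Z\subseteq Z$, the point $g_i(t)$ lies in cell $a+A_i$ or $a+A_i+1$. The new schedule is therefore tight. □

**Lemma 8** (Gain Lemma)**.** *Consider a component with stride $A$.*

*(a) If its life is $3A+1$, a gain with position $a$ runs from tail point $a$ to head point $a+A+1$. If its life is $3A+2$, at least one of these two points is an endpoint of the gain, and any other endpoint is a multiple of 3.*

*(b) In a tight schedule, consecutive gain positions $a<a'$ satisfy $a'\equiv a+1\pmod A$. If the life is $3A+1$, then also $a'>a+3A$.*

*(c) Any periodic set of positions in which consecutive elements satisfy $a'\equiv a+1\pmod A$ and $a'>a+3A$ can be realized, using no extra points besides those named in (a). For life $3A+2$, either one of the two points suffices for each gain.*

*Proof.* (a) Let the gain run from $3a+e$ to $3(a+A+1)+e'$, with $e,e'\in\{-1,0,1\}$. The two lives require $e-e'\ge2$ and $e-e'\ge1$, respectively.

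(b) Steps that are not gains advance exactly $A$ cells, which gives the congruence. For life $3A+1$, the replacement following head point $a+A+1$ occurs no later than $3(a+2A+1)$, so it is not a tail point. Hence $a'\ge a+3A+1$.

(c) Between the two gains, use the multiples of 3 in the cells $a+2A+1,\ a+3A+1,\dots,a'-A$. There is at least one such cell, and all these steps have length at most $3A+1$. If the set of positions is empty, use $3A\mathbb Z$. □

The cells in which a component is replaced have a common residue modulo its stride, until a gain raises this residue by one. We call the residue the *phase* of the component. A gain is possible only at a position congruent to the phase. The phases will serve as memory.

## Chapter 3. Schedules that execute programs

### 3.1 Programs

**Definition 9** (Program)**.** A *program* has registers $R$, each holding a residue modulo some $p_R\ge2$, and lines $0,\dots,m-1$, where $m\ge3$. Each line offers one or more instructions. An instruction $\iota$ belongs to one line $\ell(\iota)$ and has an integer value $\operatorname{val}(\iota)$. It consists of a set of operations, at most one per register:

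- $R{\uparrow}$ adds one to $R$;
- $R{\downarrow}$ subtracts one from $R$;
- $R?$ requires $R$ to be zero.

A *run* starts at any line with any register contents. It executes a finite sequence of instructions, one from each successive line modulo $m$, and all its tests must hold. Its value is the sum of the values of its instructions. A non-empty run is *closed* if it returns to its initial line and contents. The *size* $s$ of the program is the number of instructions plus the number of registers.

There is no test for being non-zero, and no prescribed initial state. Chapter 4 deals with both limitations.

**Theorem 10** (Simulation)**.** *There is an absolute constant $\kappa$ with the following property. Let a program of size $s$ be given, together with integers $\beta\ge\kappa\log_2s$ and $B\ge1$. Suppose that all values lie in $[-B,B]$, and that the moduli are pairwise coprime, at most $2^\beta$, and have no prime factor $\le K:=(s\beta)^{10}$.*

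*Then one can construct, in time polynomial in $s$, $\beta$ and $\log B$, an instance of the form (2.3) with $O(s^4)$ components and all data at most $2^{O(\beta)}B$, such that:*

*(i) if some closed run has positive value, then $\lambda<\lambda_0$;*

*(ii) if every run has value at most $B$, then $\lambda=\lambda_0$.*

The idea is that extra points are expensive and pay off only when many components share them. The *frame* components nearly pay for one rigid pattern of extra points, and for no other. A *selector* pays for one additional point, whose place chooses an instruction. The remaining deficit is covered only if the *data* components and a *controller* arrive with the right phases. These components hold the registers and the line number.

We take $\kappa$ so large that each of the finitely many polynomials in $s$ and $\beta$ arising below is smaller than $2^\beta$.

### 3.2 The basic construction

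Put $Y=2^{4\beta}$ and $\Delta=2^{3\beta}$.

**Data components.** Each register $R$ has two data components $R^+$ and $R^-$. The *team* $S_\iota$ of an instruction contains $R^+$ for each operation $R{\uparrow}$, contains $R^-$ for each $R{\downarrow}$, and contains both for each $R?$. Fill every team up to exactly $r=2s$ members with private data components. Each team receives at least one of these, and we call one of them its *tag*. The number $h$ of data components is at most $3s^2$.

Choose a selector stride $A_*\in[Y-\Delta/2,Y)$ and data strides $A_x\in[Y,Y+\Delta/2)$, none having a prime factor $\le K$, such that

$$\gcd(A_{R^+},A_{R^-})=p_R,\quad\text{and all other pairs of these strides are coprime.}\tag{3.1}$$

To do so, write the stride of $R^\pm$ as $p_R$ times a cofactor, and regard every other stride as its own cofactor. Each cofactor ranges over at least $2^\beta$ consecutive integers. By Theorem 2 we can choose it coprime to $K!$, to all moduli and to all earlier cofactors.

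These strides are odd and distinct. Thus the numbers $\delta_x=A_x-A_*$ are even, distinct, and lie in $(0,\Delta)$. Let $\Pi=A_*\prod_xA_x$. It has $\omega\le20s^2\beta$ distinct prime factors.

**The set $U$.** Number the instructions $\iota=1,2,\dots$. Choose $u_\iota\in[4\iota\Delta,\,4\iota\Delta+2m)$ with

$$u_\iota+A_*\equiv2\ell(\iota)+1\pmod{2m}.\tag{3.2}$$

Let $U$ be the union of the blocks $\{u_\iota\}\cup\{u_\iota-\delta_x:x\in S_\iota\}$. Put $q=|U|$ and $D=5s\Delta$. Then $m\le q\le3s^2$ and $U\subset[0,D]$.

**The set $V$.** For $j=1,\dots,q$ put $\sigma_j=j+2qj^2$, and choose

$$v_j\in[2Y+8D\sigma_j,\ 2Y+8D\sigma_j+D],\qquad v_j\equiv2j+1\pmod{2m},$$

such that $v_j-u-1$ is coprime to $\Pi$ for every $u\in U$. To see that this is possible, examine the first $J=2q\omega+2$ candidates. A given $u$ and a given prime factor of $\Pi$ exclude at most $J/K+1$ of them. Since $K\ge2q\omega$, at most $J/2+q\omega<J$ candidates are excluded in all. Let $V=\{v_1,\dots,v_q\}$.

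**Lemma 11.**

*(a) The elements of $U$ are even and cover all even classes modulo $2m$. The elements of $V$ are odd, cover all odd classes, and are more than $\Delta$ apart.*

*(b) For $u\in U$, at most $r$ data components $x$ satisfy $u-\delta_x\in U$. If exactly $r$ do, then $u=u_\iota$ for some $\iota$, and these components form $S_\iota$.*

*(c) The $q^2$ differences $v-u$ are distinct. A sum $(v-u)+(v'-u')$ of two of them determines the multiset $\{v,v'\}$.*

*Proof.* Part (a) follows from the definitions, since every line has an instruction and $q\ge m$.

For (b), different blocks are more than $\Delta$ apart. So $u-\delta_x$ can only be a smaller element of the block containing $u$. The block of $\iota$ has $r+1$ elements, of which $u_\iota$ is the largest, and the $\delta_x$ are distinct.

For (c), the number $v_j-u$ is within $D$ of $2Y+8D\sigma_j$. A difference therefore determines $j$, and then $u$. A sum of two differences determines $\sigma_i+\sigma_j$. This determines $i+j\in[2,2q]$ through its residue modulo $2q$, hence also $i^2+j^2$, and hence $\{i,j\}$. □

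**The instance.** Put

$$G=(r+3)B,\quad\Theta=(r+3)G,\quad\Lambda=2G(h+1)(q^2+2),\quad W=6\Lambda,\quad d=qW.$$

Besides the clock, the components are as follows. Their costs are given by (2.3).

| Component | Stride $A$ | Life | Weight |
|---|---|---|---|
| frame component $(u,v)\in U\times V$ | $v-u-1$ | $3A+1$ | $2W$, but $2W-\Theta$ for one fixed pair |
| selector | $A_*$ | $3A+1$ | $d$ |
| data component $x$ | $A_x$ | $3A+1$ | $G$, but $G+\operatorname{val}(\iota)$ for the tag of $\iota$ |
| controller | $2m$ | $3A+2$ | $G$ |

The instance has the size claimed in Theorem 10 and is computed in polynomial time. By Lemma 11(a),

$$\text{for each }u\in U\text{ there is a frame component }(u,v)\text{ whose stride is divisible by }2m.\tag{3.3}$$

From now on distances are measured in cells. Put $E=9D\sigma_q$, which is $\Delta$ times a quantity bounded by a polynomial in $s$. By the choice of $\kappa$,

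$$(q^2+1)E\le Y/100.\tag{3.4}$$

We have $U\subset[0,E]$ and $V\subset[2Y,2Y+E]$. The length of a frame gain is within $E$ of $2Y$. The length of a selector gain or data gain is within $E$ of $Y$.

### 3.3 From runs to schedules

The *pattern of $\iota$ at offset $t$* has $2q+1$ extra points: the tail points $t+U$, the head points $t+V$, and the *loose* head point $t+u_\iota+A_*+1$. It has the following gains, where $\ell=\ell(\iota)$.

- Frame component $(u,v)$ gains from $t+u$ to $t+v$.
- The selector gains from $t+u_\iota$ to the loose point.
- Each $x\in S_\iota$ gains from $t+u_\iota-\delta_x$ to the loose point.
- The controller gains three times: from a tail point $t+u$ with $u\equiv2\ell$, into the loose point, and into a head point $t+v$ with $v\equiv2\ell+3\pmod{2m}$. We fix one such $u$ and $v$ for each line.

By (3.2), the positions of the three controller gains are congruent to

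$$t+2\ell,\qquad t+2\ell+1,\qquad t+2\ell+2\pmod{2m}.\tag{3.5}$$

The profit of the pattern is

$$(2Wq^2-\Theta)+d+\big((r+3)G+\operatorname{val}(\iota)\big)-d(2q+1)=\operatorname{val}(\iota).\tag{3.6}$$

*Proof of Theorem 10(i).* Repeat a closed run of positive value forever. We place one pattern for each executed instruction.

We maintain the last offset $t$, initially 0, and phases $\varphi_*$ and $\varphi_x$ for the selector and the data components. Choose the initial phases so that $\varphi_{R^+}-\varphi_{R^-}$ is the content of $R$ modulo $p_R$. Let $M$ be the least common multiple of the frame strides. It is coprime to $\Pi$, and it is divisible by $2m$ by (3.3).

For the next instruction $\iota$, take the least $t'\ge t+10Y$ with

$$t'\equiv t+1\ (\mathrm{mod}\ M),\qquad t'+u_\iota\equiv\varphi_*\ (\mathrm{mod}\ A_*),\qquad t'+u_\iota+A_*\equiv\varphi_x\ (\mathrm{mod}\ A_x)\quad(x\in S_\iota).$$

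By (3.1), two of these moduli have a common factor only if they belong to $R^+$ and $R^-$ for a register tested by $\iota$. That register is zero, so the two congruences agree modulo $p_R$. Hence $t'$ exists. Place the pattern of $\iota$ at offset $t'$, and add one to $\varphi_*$ and to each $\varphi_x$ with $x\in S_\iota$. The phase differences again equal the register contents.

Consecutive gains of each component satisfy the congruence in Lemma 8(c). For the frame, selector and data components this is the choice of $t'$. For the controller it follows from (3.5) and $t'\equiv t+1\pmod{2m}$. The spacing condition also holds. Consecutive controller gains are at least $Y/2$ apart, and consecutive gains of any other component at least $9Y$ apart.

The place in the closed run, together with the residues $\varphi_*-t$ and $\varphi_x-t$, determines $t'-t$ and the next such data. These data have finitely many possible values, so the sequence of patterns is eventually periodic. Extend its periodic part in both directions. By Lemma 8(c) we obtain a tight schedule. A period contains a whole number of copies of the closed run, so the profit is positive by (3.6). Proposition 7 gives $\lambda<\lambda_0$. □

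### 3.4 The structure of the extra points

Now fix an arbitrary tight schedule. Its frame gains and selector gains form the arcs of a bipartite graph on the extra points, each arc labelled by its component. The connected components of this graph are called *groups*. The connected components obtained from the frame arcs alone, including single points, are called *clusters*.

**Lemma 12.** *A group is either one cluster, or two clusters joined by a single selector arc. Its frame arcs have distinct labels. It has at most $q^2+2$ points and spans at most $3.1Y$ cells.*

*Proof.* Give tail point $a$ the coordinate $a$, and head point $a$ the coordinate $a-2Y$. Along a frame arc the coordinate changes by at most $E$. From the tail to the head of a selector arc it drops by an amount within $E$ of $Y$. By Lemma 8(b), two frame arcs with the same label have tails more than $5.9Y$ apart, and two selector arcs have tails more than $2.9Y$ apart.

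A cluster with more than $q^2$ arcs would contain a connected subgraph with $q^2+1$ arcs. Two of these would share a label and have tails at most $(q^2+1)E$ apart, which is impossible. By (3.4), the coordinates in a cluster therefore differ by at most $Y/100$.

It follows that a selector arc joins two different clusters. Two selector arcs meeting one cluster would have tails at most $1.1Y$ apart, so each cluster meets at most one. Thus a group has the stated form, and its coordinates differ by at most $1.1Y$. In particular, its frame labels are distinct. The bounds on its size and span follow. □

**Lemma 13.** *Let a group have $\nu$ points, $e$ frame arcs and $\varepsilon\in\{0,1\}$ selector arcs. Then $2e\le q(\nu-\varepsilon)$. Equality holds if and only if one cluster is a complete bipartite graph $K_{q,q}$ and the other, if present, is a single point.*

*Proof.* A simple bipartite graph with sides of sizes $a$ and $a'$, not both zero, and with $e\le q^2$ edges satisfies

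$$e\le\min(aa',q^2)\le q\sqrt{aa'}\le q(a+a')/2.$$

Equality holds throughout only for $K_{q,q}$. Clusters are simple graphs by Lemma 11(c), so this settles the case $\varepsilon=0$.

If $\varepsilon=1$, identify a point of one cluster with a point of the other. The resulting abstract graph is simple and bipartite, with $\nu-1$ vertices and $e$ edges, so the inequality follows. In the case of equality this graph is $K_{q,q}$, which has no cut vertex. Then one of the clusters was a single point. □

Call a group *complete* if equality holds. Its $K_{q,q}$ is its *frame*, and the remaining point, if any, is its *loose point*.

**Lemma 14** (Rigidity Lemma)**.** *For every frame there is an integer $t$, its offset, such that one of the following holds.*

- *The frame is* direct: *its tails are $t+U$, its heads are $t+V$, and component $(u,v)$ gains at position $t+u$.*
- *The frame is* mirrored: *its tails are $t-V$, its heads are $t-U$, and component $(u,v)$ gains at position $t-v$.*

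*Proof.* Let $U'$ and $V'$ be the sets of tails and heads. For $a\in U'$ and $b\in V'$, the arc from $a$ to $b$ has a label $(u,v)$ with $v-u=b-a$. Write $\mu(a,b)=v$. Since $(b-a)+(b'-a')=(b'-a)+(b-a')$, Lemma 11(c) gives

$$\{\mu(a,b),\mu(a',b')\}=\{\mu(a,b'),\mu(a',b)\}.\tag{3.7}$$

Suppose that $\mu(a,\cdot)$ is not constant for some $a$. For each $b$, choose $b'$ with $\mu(a,b')\ne\mu(a,b)$. Then (3.7) gives $\mu(a',b)=\mu(a,b)$ for all $a'$. So $\mu$ depends only on the head.

The $q$ labels at a head $b$ are distinct, so $b-U'=\mu(b)-U$. Thus $U'=t+U$ with $t=b-\mu(b)$. This $t$ is the same for all $b$, since $U$ is finite. Hence $V'=t+V$.

Otherwise $\mu$ depends only on the tail. The same argument gives $V'=t-U$ and $U'=t-V$, with $t=a+\mu(a)$. In both cases the lengths of the arcs determine their labels. □

Reflecting time turns a mirrored frame into a direct one.

The loose point lies near the middle of its frame, so a complete group spans at most $2.1Y$ cells. Two complete groups use the same frame labels, so their left ends are more than $5.8Y$ apart.

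Call a complete group *isolated* if no other extra point lies within $2Y$ cells of its span. Only an incomplete group can prevent a complete group from being isolated. Moreover,

$$\text{each incomplete group does so for at most two complete groups,}\tag{3.8}$$

because the left ends of those groups lie in an interval of length $3.1Y+4Y+2.1Y<2\cdot5.8Y$.

### 3.5 From schedules to runs

Charge each gain to the group of its first endpoint that is an extra point. Such an endpoint exists by Lemma 8(a). The *profit* of a group is the weight charged to it, minus $d$ for each of its points. The profits of the groups in one period add up to the profit of the schedule.

An extra point is an endpoint of at most one gain of each component. Data gains and controller gains have weight at most $2G$, so together they contribute at most $\Lambda$ to a group. Apart from the reduction $\Theta$, the remaining terms amount to $W(2e-q(\nu-\varepsilon))$. By Lemma 13,

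$$\text{incomplete groups have profit at most }\Lambda-W,\quad\text{and complete groups at most }\Lambda.\tag{3.9}$$

The gains charged to an isolated group are exactly those with an endpoint in it. Its profit is therefore unchanged by reflection.

**Lemma 15.** *An isolated group is charged at most $r$ data gains and at most three controller gains. Call it* good *if both bounds are attained. An isolated group that is not good has profit at most $-B$.*

*For a good direct group with offset $t$ there is an instruction $\iota$ with the following properties. The data gains are those of the components $x\in S_\iota$, at positions $t+u_\iota-\delta_x$. The controller positions satisfy (3.5) with $\ell=\ell(\iota)$. The profit is $\operatorname{val}(\iota)$.*

*Proof.* By reflection we may assume that the group is direct.

A data gain has both endpoints in the group, and it is too short to join two points of the frame. So it uses the loose point. If the loose point is a tail point $t+v-A_*-1$, the gain of $x$ would end at $t+v+\delta_x$. This is not in $t+V$, by Lemma 11(a). If the loose point is a head point $t+u+A_*+1$, the gain of $x$ starts at $t+u-\delta_x$, so $u-\delta_x\in U$. By Lemma 11(b) there are at most $r$ data gains, and equality forces $u=u_\iota$ and the team $S_\iota$.

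By isolation, the controller gains of the group are consecutive gains of the controller. By Lemma 8(b) their positions alternate in parity. Measured from $t$, a gain using a point of the frame has position $u$ or $v-2m-1$, which is even. At most one gain uses the loose point. Hence there are at most three gains, and if there are three, the middle one uses the loose point. In a good group its position is $t+u_\iota+A_*-2m$. Now (3.2) and Lemma 8(b) give (3.5).

The profit of a good group is computed as in (3.6). Any other isolated group has at most $r+2$ data and controller gains. Its profit is at most $-\Theta+(r+2)(G+B)=-B$. □

A *series* is a finite sequence of good groups that follow one another with no other extra point in between.

**Lemma 16.** *The total profit of a series is the value of a run.*

*Proof.* Consider two successive groups, with offsets $t$ and $t'$. The two gains of any frame component in these groups are consecutive gains of that component.

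For $u\in U$, take the component $(u,v)$ from (3.3). Modulo $2m$, its position minus the offset is $u$ in a direct frame and $-u-1$ in a mirrored one. If the two orientations differ, Lemma 8(b) gives

$$t'-t\equiv1\pm(2u+1)\pmod{2m}$$

for all $u\in U$, with a fixed sign. Taking $u\equiv0$ and $u\equiv2$ shows that $2m$ divides 4, contradicting $m\ge3$. All groups of the series therefore have the same orientation. After reflecting the schedule if necessary, they are direct. The same components now give $t'\equiv t+1\pmod{2m}$.

Lemma 15 assigns an instruction to each group. Let $\ell$ and $\ell'$ be the lines of two successive groups. The last controller gain of the first group and the first controller gain of the second are consecutive. Thus $t'+2\ell'\equiv t+2\ell+3\pmod{2m}$, and so $\ell'\equiv\ell+1\pmod m$.

Define the content of $R$ as the phase of $R^+$ minus the phase of $R^-$, modulo $p_R$. Along the series, phases change only through the gains of its groups. By the definition of the teams, $R{\uparrow}$ adds one to the content, $R{\downarrow}$ subtracts one, and otherwise the content is unchanged.

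If the instruction $\iota$ of a group contains $R?$, then both $R^+$ and $R^-$ gain. Their positions $t+u_\iota+A_*-A_{R^\pm}$ are congruent modulo $p_R$. Their phases before the group therefore agree modulo $p_R$, and the test holds. So the instructions form a run. By Lemma 15, its value is the total profit. □

*Proof of Theorem 10(ii).* By Proposition 7 it suffices to show that the profit of our tight schedule is at most zero. By Lemma 16 and the hypothesis, every series has profit at most $B$.

If all groups are good, any number of periods forms a series, so the profit per period cannot be positive.

Otherwise the good groups fall into maximal series. The first extra point after a maximal series belongs to a group that is not good. Different series yield different such groups, since by Lemma 12 no group has points on both sides of an isolated group. Hence the profit per period is at most

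$$\sum_{\Gamma\text{ not good}}\big(\operatorname{profit}(\Gamma)+B\big),$$

where the sum runs over the groups of one period. By Lemma 15, the term of an isolated group is at most 0. By (3.9) and $B\le\Lambda$, the term of any other complete group is at most $2\Lambda$, and the term of an incomplete group is at most $2\Lambda-W=-4\Lambda$. By (3.8) the sum is at most zero. □

## Chapter 4. Complexity analysis

It remains to make a program follow a counter machine. There are three obstacles. The input must be carried by numbers, since the program may have fixed size. Registers can wrap around, so a zero test may succeed falsely. Finally, a run may start in a meaningless state.

We store the input in some of the moduli, make wrapping around cost more than acceptance earns, and let every acceptance force a clean restart.

### 4.1 The program

Fix a language $\mathcal L$ decidable in deterministic linear space. Let a word $\xi$ of length $N$ and an integer $1\le k\le N$ be given, and take $\mathcal M_k$ and $\gamma$ from Proposition 3.

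We first form a nondeterministic automaton $\mathcal A$ whose transitions carry sets of register operations. Its registers are the counters $R_1,R_2,\dots$ of $\mathcal M_k$, input registers $I_1,\dots,I_k$, and a helper $H$. It works in two stages.

1. For $i=1,\dots,k$, it executes $\{I_i{\uparrow},R_i{\uparrow}\}$ one or more times, and then $\{I_i?\}$.
2. It follows the control of $\mathcal M_k$. A branch "$R=0$" becomes $\{R?\}$. A branch "$R>0$" becomes the following *transfer*: $\{R{\downarrow},H{\uparrow}\}$ one or more times, then $\{R?\}$, then $\{R{\uparrow},H{\downarrow}\}$ any number of times, then $\{H?\}$.

Let $\mathrm{in}$ and $\mathrm{acc}$ be its initial and accepting states. The program has the registers of $\mathcal A$, a timer $J$, two flags $F$ and $F'$, and a register $Q_\alpha$ for each state $\alpha$ of $\mathcal A$.

Its lines are listed below in order. Lines 3 and 4 are repeated for each transition of $\mathcal A$, where the transition goes from $\alpha$ to $\alpha'$ and carries the operations $O$. The operations $Q_\alpha{\uparrow},Q_{\alpha'}{\downarrow}$ are omitted if $\alpha=\alpha'$.

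| Line | First instruction | Second instruction |
|---|---|---|
| 1 | $J{\uparrow}$ | |
| 2 | *refund:* $J?,\ H?$ | no operation |
| 3 | $Q_\alpha?,\ F'{\uparrow}$ | $F{\uparrow}$ |
| 4 | $F?,\ F'{\downarrow},\ Q_\alpha{\uparrow},\ Q_{\alpha'}{\downarrow},\ O$ | $F'?,\ F{\downarrow}$ |
| 5 | $Q_{\mathrm{acc}}?,\ F'{\uparrow}$, and $Q_\alpha{\downarrow}$ for all $\alpha\ne\mathrm{acc}$ | $F{\uparrow}$ |
| 6 | *reward:* test every register except $F'$ | $F'?$ |
| 7 | $F?,\ F'{\downarrow}$, and $Q_\alpha{\uparrow}$ for all $\alpha\ne\mathrm{in}$ | $F'?,\ F{\downarrow}$ |
| 8 | $F?,\ F'?$ | |

The size $s$ of the program is polynomial in $k$ and does not depend on $\xi$.

**Moduli.** Put $b=\lceil N/k\rceil+\lceil\kappa'\log_2(2k)\rceil$ and $\beta=(\gamma+2)b+1$, where $\kappa'$ is a large constant depending on $\mathcal L$. Choose the moduli as follows.

- The moduli $p_1,\dots,p_k$ of the input registers encode $\xi$ with block length $b$.
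- The modulus $p_0$ of $J$ lies in $[2^{(\gamma+1)b},2^{(\gamma+1)b+1})$.
- All other moduli lie in $[2^{(\gamma+2)b},2^\beta)$.

Each modulus ranges over at least $2^b$ consecutive integers. For large $\kappa'$, Theorem 2 therefore lets us choose them successively coprime to $K!$ and to each other, where $K=(s\beta)^{10}$. For large $\kappa'$ we also have $\beta\ge\kappa\log_2s$ and

$$p_0>2\cdot2^{\gamma b}+2,\qquad2^{(\gamma+2)b}>2^{\gamma b}+mp_0,\tag{4.1}$$

where $m$ is the number of lines.

**Values.** The instruction $J{\uparrow}$ and all instructions containing some $I_i{\uparrow}$ have value $-1$. The refund has value $p_0$. The reward has value $\rho=1+p_1+\dots+p_k$. All other values are zero. Put $B=2p_0+\rho$.

**Proposition 17.** *If $\xi\in\mathcal L$, some closed run has value 1. If $\xi\notin\mathcal L$, every run has value at most $B$.*

*Proof.* Call one pass through the lines a *round*. Call the part of a run after one reward, up to and including the next, a *lap*. Say that the registers *represent* the state $\alpha$ if $F=F'=Q_\alpha=0$ and all other state registers equal 1.

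*A lap follows the automaton.* After a reward, all registers except possibly $F'$ are zero. The second instruction of line 7 would give $F=-1$, and line 8 would fail. So after line 8 the registers represent $\mathrm{in}$, and $J$ and all registers of $\mathcal A$ are zero.

When a state is represented, the flags force the run to take either the first instruction in both of lines 3 and 4, or the second in both. The first choice performs the transition, and the second changes nothing. Likewise, lines 5 to 8 either change nothing or lead to a reward, and the latter requires the state $\mathrm{acc}$. Every lap thus follows a path of $\mathcal A$ from $\mathrm{in}$ to $\mathrm{acc}$.

*A lap has value at most 1.* The timer is zero at both ends of the lap, so the number of rounds is a multiple $jp_0$. There are at most $j$ refunds. Hence lines 1 and 2 contribute at most zero, with equality only if the refund is taken in every $p_0$-th round.

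The number of increments of $I_i$ is a positive multiple of $p_i$. So the lap has value at most $\rho-\sum_{i=1}^kp_i=1$. If it has value 1, then no refund is missed, and stage 1 loads exactly $p_1,\dots,p_k$ into the counters.

*A lap of value 1 is an accepting computation.* Perform its operations on $H$ and the counters in $\mathbb Z$, starting from zero. The helper changes by at most $m$ per round, and it passes a zero test in every $p_0$-th round. By (4.1) and induction, its integer value is zero at each refund and never exceeds $mp_0$ in absolute value. All tests of $H$ are therefore exact.

Now use induction over the steps of $\mathcal M_k$. Before a step, $H=0$ and the counters have their true values, which lie in $[0,2^{\gamma b})$. A branch "$R=0$" is thus taken correctly. During a transfer the sum $R+H$ is constant, so $|R|\le2^{\gamma b}+mp_0$, and the test of $R$ is exact by (4.1). This test follows at least one decrement, so $R$ was positive. The final test of $H$ shows that $R$ has been restored. The path is therefore the true computation of $\mathcal M_k$, and $\xi\in\mathcal L$.

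*The case $\xi\notin\mathcal L$.* Every lap now has value at most zero. A run consists of laps, an initial piece containing at most one reward, and a final piece containing none. Between two refunds the timer is incremented at least $p_0$ times, so lines 1 and 2 contribute at most $p_0$ to each piece. The value of the run is at most $2p_0+\rho=B$.

*The case $\xi\in\mathcal L$.* Start at line 7 with $F'=1$ and all other registers zero. Load $p_1,\dots,p_k$ and follow the accepting computation, with at most one transition per round. Wait for a refund before starting each transfer. By (4.1) the transfer ends before the next refund is due, so every refund can be taken. After acceptance, wait for a further refund and take the reward in the same round. The registers are then as they were at the start, and the value is 1. □

### 4.2 The main results

**Theorem 18** (Trade-off)**.** *Let $\mathcal L$ be decidable in deterministic linear space. There are a constant $C$ and a polynomial-time algorithm which, given a word $\xi$ of length $N$ and an integer $1\le k\le N$, produces an instance of the form (2.3) with the following properties. It has at most $Ck^C$ components, all its data are at most $(2k)^C2^{CN/k}$, and $\lambda<\lambda_0$ if and only if $\xi\in\mathcal L$.*

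*Proof.* Apply Theorem 10 to the program of Section 4.1, and use Proposition 17. The number of components is $O(s^4)$, and the data are at most $2^{O(\beta)}B=2^{O(b)}$. □

*Proof of Theorem 1.* Membership in PSPACE is part of Proposition 4. By padding, there is a PSPACE-complete language decidable in linear space. Since PSPACE is closed under complement, it suffices to reduce this language to the question whether $\lambda<\lambda_0$.

Theorem 18 with $k=1$ gives (a). With $k=N$ it gives an instance whose data are polynomial in $N$. Replace each component $i$ of this instance by $c_i$ copies of cost 1. For any fixed set of occasions, the copies need the same least number of replacements as the original. Hence $f^*$, $\lambda$ and $\lambda_0$ are unchanged, which gives (b).

For the finite horizon, take $T=3\Omega\bar c$, computed before making copies. This number has polynomially many bits. If $\lambda<\lambda_0$, then $\lambda\le\lambda_0-1/(3\Omega)$, because $\lambda$ has denominator at most $\Omega$ and $3\lambda_0$ is an integer. Then (2.2) gives $f^*(T)\le\lambda_0T-\bar c$. If $\lambda=\lambda_0$, then (2.2) gives $f^*(T)>\lambda_0T-\bar c$. □

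Let $L$ be the largest number in an instance. A minimum mean cycle computation in the state graph finds $\lambda$ in time $L^{O(n)}$. The intermediate values of $k$ give evidence that the exponent must grow with $n$.

**Corollary 19.** *If $\lambda$ can be computed in time $g(n)L^{O(1)}$ for some function $g$, then every language decidable in deterministic linear space is decidable in time $O(2^{\epsilon N})$ for every $\epsilon>0$.*

*Proof.* Apply Theorem 18 with a large constant $k$. Then $n$ is bounded and $L=O(2^{CN/k})$. □

We can also answer the question of Bosman et al. [BEJ+17]. In their problem MIN-AVG, every client of a weighted graph must be visited at least once in every window of a given number of days, its turnover time. The objective is the average length of the daily tours from a depot.

**Corollary 20.** *Computing the optimal value of MIN-AVG is PSPACE-hard on stars with the depot at a leaf. This holds with a bounded number of vertices and binary data, and also with an unrestricted number of vertices and unary data.*

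*Proof.* Join the depot to a centre by an edge of length $d$. For each component $i$, join the centre to a leaf with turnover time $T_i$ by an edge of length $c_i$. Give the centre turnover time 3, which imposes no further condition. The optimal average tour length is $2\lambda$, so Theorem 1 applies. □

## Chapter 5. Final remarks

Theorem 1 limits both approaches studied in [Önn10]. Optimal long-run schedules can indeed be taken periodic. But unless NP = PSPACE, a schedule that beats the base rule need not have a short description from which this can be verified in polynomial time. Under the same assumption, the optimality of the base rule need not have a short, efficiently checkable proof, by cutting planes or otherwise.

In polyhedral terms, the long-run frequencies of occasions and replacements span a polytope in $\mathbb R^{n+1}$, and $\lambda$ is the minimum of a linear function over it. Given the lives and an inequality in binary, deciding whether the inequality is valid for this polytope is PSPACE-complete even in bounded dimension.

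The savings in our instances are extremely small, so the results do not rule out good approximations or conflict with the success of heuristics. The finite-horizon statement needs $T$ in binary, since the decision version of (2.1) is in NP when $T$ is unary. The constant $n_0$ is large, and we have not tried to reduce it. The main remaining question is how many components are needed for hardness, and in particular whether three components can be handled in polynomial time with binary data.
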